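# The Cost of Acting on Jump Signals: Lower Bounds and Sharp Asymptotics for Small Fixed Fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exponential utility problem with jump signals of Abbas Turki, Dro and Kharroubi, the optimal strategy may make infinitely many round trips. We study how closely its value can be approached when each trade costs a fee $k$. For infinitely many sufficiently accurate signals, we first prove a lower bound on the loss that holds for every bounded claim. It shows that no rate of convergence is valid throughout the model. We then find the leading term of the loss, under an integrability condition on the signal and a regularity condition on the frictionless solution. We verify the latter for bounded European claims that are Lipschitz in the log-price, when log-price jumps are bounded and the position limits are wide enough. We finally treat a put with such limits, when the jump density is proportional to $|e|^{-\alpha}$, $1<\alpha<2$, and small jumps are revealed. The loss has order $k^{\min(1/2,\,2-\alpha)}$. At $\alpha=3/2$ its constant is given by a nonlinear free boundary problem, and is strictly smaller than the sum of the separate costs of hedging and of using the signals.

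## 1 Introduction

Optimal portfolios in continuous time usually require infinitely many trades, so their value is a benchmark that an investor can only approach. For exponential utility with position limits, this benchmark is described by a backward stochastic differential equation (BSDE). This was shown by Hu, Imkeller and Müller [12] for Brownian markets and by Morlais [17] for markets with jumps.

Bank and Körber [5] introduced an investor who is warned of impending jumps and can change her position before they occur. Such signals have since been used in execution problems [4] and in games [6]. Abbas Turki, Dro and Kharroubi [1] solve the exponential utility problem with signals, for a bounded claim, bounded positions, and jumps of finite variation and possibly infinite activity. Dro [9] treats several assets with finite activity. The optimal investor of [1] holds an amount $\xi_t$ between signals. She moves to another position for the instant of each signal, and then comes back.

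Without signals, the price of trading finitely often is well understood. A fee $k$ per trade costs order $\sqrt k$. This was derived formally by Korn [13] and by Lo, Mamaysky and Wang [15]. It was proved by Altarovici, Muhle-Karbe and Soner [2] for power utility and by Feodoria [10] for exponential utility. Cai, Rosenbaum and Tankov [8] give pathwise lower bounds for tracking a continuous Itô process. The related problem of hedging with a given number of trades is studied by Fukasawa [11] and, with jumps, by Rosenbaum and Tankov [18]. None of these works allows a position to anticipate a jump.

We determine here how much of the value found in [1] is lost to such a fee. Let $\mu$ be the intensity of the signals and $\hat\eta(g)$ the mean jump given the signal $g$. Let $\ell(k)$ be the smallest possible loss of certainty equivalent, and set
$$\Psi(k)=\int\big(|\hat\eta(g)|\wedge k\big)\,\mu(dg).$$

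We first prove a lower bound for every bounded claim (Theorem 5.1). It requires infinitely many informative signals, with conditional standard deviation dominated by $|\hat\eta|$ outside a set of finite intensity. As a consequence, $\ell(k)$ can exceed any prescribed rate tending to zero (Corollary 6.1).

We then compute $\ell(k)$ up to $o(\sqrt k+\Psi(k))$ (Theorem 5.2). For this we assume that the conditional standard deviation of the jumps is $\mu$-integrable. We also assume that the frictionless solution is regular, with $\xi$ away from the position limits. No scaling property of $\mu$ is needed. The regularity is verified in Appendix A for a class of European claims that includes the put of [1], when the limits are wide enough. We prove no upper bound when $\xi$ reaches a limit.

For this put and the power-law example of [1] with revealed small jumps, there are three regimes.

| Jump index | Loss with fee $k$ | Loss with $n$ free trades on average | Leading cost |
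|---|---|---|---|
| $1<\alpha<3/2$ | $k^{1/2}$ | $n^{-1}$ | hedging |
| $\alpha=3/2$ | $k^{1/2}$ | $n^{-1}$ | both, coupled |
| $3/2<\alpha<2$ | $k^{2-\alpha}$ | $n^{-(2-\alpha)/(\alpha-1)}$ | signals |

The critical index $3/2$ happens to be the one used in the experiments of [1]. The coupling arises because a round trip on a signal can end at the ideal hedge at no extra charge. An investor whose hedge has drifted should therefore act on weaker signals. This adds a nonlinear term to the corrector equation of [2].

The use of correctors for small frictions goes back to Soner and Touzi [19] and to [2], and pathwise bounds with locally frozen coefficients appear in [8]. Equations of the same form as our corrector occur in economic models with random adjustment costs [7, 3]. There the random costs are postulated, whereas here they emerge in the limit from the small signals.

Sections 2 and 3 describe the market and the strategies. Section 4 turns the utility loss into an expected cost. Section 5 proves the two theorems, and Section 6 gives the examples.

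## 2 Market model

### 2.1 The financial market

We use the setting of [1] on a time interval $[0,T]$. The completed filtration is generated by a Brownian motion $W$ and an independent Poisson measure $N$ on $\mathbb R_+\times\mathbb R$. The compensator of $N$ is $dt\,\nu(de)$ for a Lévy measure $\nu$, and $\tilde N$ is the compensated measure. The interest rate is zero. The stock satisfies $S_0>0$ and $dS_t=S_{t-}dR_t$, where
$$R_t=bt+\sigma W_t+\int_0^t\!\!\int\eta(e)N(ds,de),\qquad b=\kappa-\int\eta\,d\nu .$$
Here $\kappa\in\mathbb R$, $\sigma>0$ and
$$\eta>-1,\qquad |\eta(e)|\le C(1\wedge|e|),\qquad \int|\eta|\,d\nu<\infty. \tag{2.1}$$
Unlike [1], we exclude the value $\eta=-1$, so that $S>0$.

Constants $C$ may depend on the model and the claim, but not on the fee or the strategy. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$ when $p<\infty$, and $\|\cdot\|_\infty$ for the supremum norm of a function.

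### 2.2 The signal

The signal process is $G_t=\int_0^t\int\gamma(e)\tilde N(ds,de)$, where $\gamma$ is Borel and $|\gamma(e)|\le C(1\wedge|e|)$. Let $\mu$ be the image under $\gamma$ of the restriction of $\nu$ to $\{\gamma\ne0\}$. This restriction disintegrates as $\int K(g,de)\mu(dg)$, where $K(g,\cdot)$ is a probability on $\{\gamma=g\}$. We denote by $\hat\eta(g)$ and $v_\eta(g)$ the mean and variance of $\eta$ under $K(g,\cdot)$. By (2.1), $\int|\hat\eta|\,d\mu<\infty$.

## 3 Investment strategies and related wealth

### 3.1 Signal strategies

Fix $I=[-\underline\pi,\overline\pi]$ with $\underline\pi,\overline\pi>0$. A *strategy* is a process $\pi_t=p_t(\Delta G_t)$, where $p$ is a predictable field with values in $I$. It is the amount invested in the stock. The gains defined in [5, 1] can be written
$$X^\pi_t=\int_0^tp_s(0)\,(b\,ds+\sigma dW_s)+\int_0^t\!\!\int p_s(\gamma(e))\,\eta(e)\,N(ds,de).$$

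### 3.2 Strategies with finitely many trades

The number of shares held is $\vartheta_t=\pi_t/S_{t-}$. A strategy is *finite* if $\vartheta_0=0$ and almost every path of $\vartheta$ is constant on the open intervals of some finite partition of $[0,T]$. Its number of trades is
$$\mathcal N(\pi)=\#\{t\in(0,T]:\vartheta_t\ne\vartheta_{t-}\}+\#\{t\in[0,T):\vartheta_{t+}\ne\vartheta_t\}.$$
The first term counts trades made ahead of the price move at $t$, and the second those made just after it. A round trip on a signal thus counts as two trades.

We set $\vartheta_{T+}=\vartheta_T$ and $\pi_t^-=\vartheta_{t-}S_{t-}$. The process $\pi^-$ is predictable, and $\pi_t^-=p_t(0)$ for almost every $t$.

## 4 Exponential utility maximization

### 4.1 The frictionless BSDE

Fix a risk aversion $\lambda>0$ and a bounded $\mathcal F_T$-measurable claim $F$. With $h_\lambda(x)=(e^{\lambda x}-\lambda x-1)/\lambda$, define
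$$f^1(z,u,p)=\tfrac\lambda2(\sigma p-z)^2-bp+\int_{\gamma=0}\big(h_\lambda(u-p\eta)-p\eta\big)\,d\nu,$$
$$f^2(g,u,p)=\int\big(h_\lambda(u-p\eta)-p\eta\big)(e)\,K(g,de),$$
$$f(z,u)=\min_{p\in I}f^1(z,u,p)+\int\min_{p\in I}f^2(g,u,p)\,\mu(dg).$$
This is the driver (5.5) of [1] with $C_{\kappa,\eta}=b/\sigma$. (Formula (5.4) there carries an extra factor $1/\lambda$.) The BSDE is
$$Y_t=F+\int_t^Tf(Z_s,U_s)\,ds-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int U_s(e)\,\tilde N(ds,de). \tag{4.1}$$

Existence is the main result of [1]. To be self-contained we give a short proof, based on a Lipschitz equation of the kind used by Lim and Quenez [14].

**Proposition 4.1.** *Equation (4.1) has a unique solution with $Y,U$ bounded and $\mathbb E\int_0^T(Z_t^2+\int U_t^2\,d\nu)\,dt<\infty$.*

*Proof.* By Itô's formula, the substitution $\bar Y=e^{\lambda Y}$ gives the BSDE with terminal value $e^{\lambda F}$ and driver
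$$\bar f(y,z,u)=\inf_p\Big\{\big(\tfrac12\lambda^2\sigma^2p(0)^2-\lambda bp(0)\big)y-\lambda\sigma p(0)z+\int\big(e^{-\lambda p(\gamma)\eta}-1\big)(y+u)\,d\nu\Big\}.$$
The infimum runs over Borel maps $p:\mathbb R\to I$. By (2.1), $\bar f$ is Lipschitz on $\mathbb R^2\times L^2(\nu)$. A BSDE with such a driver and a square integrable terminal value has a unique square integrable solution [20].

Minimizing signal by signal along this solution gives a strategy $\pi$ for which $\bar Ye^{-\lambda X^\pi}$ is a martingale. Hence $\bar Y_t=\mathbb E[e^{\lambda(F-X_T^\pi+X_t^\pi)}\mid\mathcal F_t]$ lies between two positive constants. The same bounds hold almost everywhere for $\bar Y_-+\bar U$, so the substitution can be inverted. ∎

Let $\xi_t$ be the minimizer of $f^1(Z_t,U_t,\cdot)$ on $I$, and let $p^*_t(g)$ be the smallest minimizer of $f^2(g,U_t,\cdot)$. With $p_t^*(0)=\xi_t$, this defines a strategy $\pi^*$.

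### 4.2 The loss as an expected cost

For a fee $k\in(0,1]$ and a finite strategy $\pi$, set
$$\ell_k(\pi)=\frac1\lambda\log\mathbb E\big[e^{\lambda(F-X_T^\pi+k\mathcal N(\pi))}\big]-Y_0,\qquad \ell(k)=\inf_{\pi\text{ finite}}\ell_k(\pi).$$
We measure departures from optimality by the nonnegative gaps
$$\Lambda_t^0(p)=f^1(Z_t,U_t,p)-f^1(Z_t,U_t,\xi_t),\qquad \Lambda_t(g,p)=f^2(g,U_t,p)-f^2(g,U_t,p_t^*(g)).$$
The total cost of a strategy is
$$\mathcal C_k(\pi)=\int_0^T\Big(\Lambda_t^0(p_t(0))+\int\Lambda_t(g,p_t(g))\,\mu(dg)\Big)dt+k\mathcal N(\pi).$$
Dropping the fee defines $\ell_0(\pi)$ and $\mathcal C_0(\pi)$ for all strategies. Strong convexity gives
$$\Lambda_t^0(p)\ge\tfrac12\lambda\sigma^2(p-\xi_t)^2,\qquad p\in I. \tag{4.2}$$

**Lemma 4.1.** *Let $D^\pi=\exp\big(\lambda(F-Y_0-X_T^\pi-\mathcal C_0(\pi))\big)$ and $D^*=D^{\pi^*}$.*

*(i) The variables $D^\pi$ have mean one and are bounded in $L^4$. Moreover,*
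$$\ell_k(\pi)=\tfrac1\lambda\log\mathbb E\big[D^\pi e^{\lambda\mathcal C_k(\pi)}\big]\ \ge\ \mathbb E\big[D^\pi\mathcal C_k(\pi)\big]. \tag{4.3}$$
*This also holds for $k=0$. In particular $\ell_0(\pi)\ge0=\ell_0(\pi^*)$.*

*(ii) If $\ell_0(\pi^n)\to0$, then $D^{\pi^n}\to D^*$ in $L^2$, and $\int_0^T(p_t^n(0)-\xi_t)^2dt\to0$ in probability.*

*Proof.* (i) In the definition of $D^\pi$, replace $F$ by $Y_t$ and stop the gains and the cost at $t$. By Itô's formula the resulting process is a local martingale. It is dominated by $C\sup_te^{-\lambda X^\pi_t}$. By (2.1) and the position limits, each moment of this variable is bounded uniformly in $\pi$. This proves the first assertion. Then (4.3) follows from the definitions and Jensen's inequality.

(ii) Put $M=D^\pi e^{\lambda\mathcal C_0(\pi)}\ge D^\pi$. Applying (i) to the strategy $(\pi+\pi^*)/2$ gives $\mathbb E\sqrt{MD^*}\ge1$. Therefore
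$$\mathbb E\big(\sqrt M-\sqrt{D^*}\big)^2\le e^{\lambda\ell_0(\pi)}-1=\mathbb E|M-D^\pi|.$$
Thus $D^{\pi^n}\to D^*$ in $L^1$, and in $L^2$ by (i). By (4.3), $\mathbb E[D^*(\mathcal C_0(\pi^n)\wedge1)]\to0$. We conclude with (4.2) and $D^*>0$. ∎

The lemma shows that $\ell(k)$ is the loss of certainty equivalent relative to the optimum of [1]. We write $\mathbb Q=D^*\cdot\mathbb P$.

## 5 Bounds on the loss

For $x\in I$ and $r\ge0$, define
$$d(x,g)=(\overline\pi-x)\,\hat\eta(g)^++(\underline\pi+x)\,\hat\eta(g)^-,\qquad \Phi(x,r)=\int\big(d(x,g)\wedge r\big)\,\mu(dg).$$
The quantity $d(x,g)=\max_{p\in I}(p-x)\hat\eta(g)$ is the largest expected gain from leaving the position $x$ on the signal $g$. The function $\Phi(x,\cdot)$ is concave and nondecreasing. Also $\Phi(x,2k)\le C\Psi(k)$, and $\Psi(k)\to0$ as $k\to0$.

Since $U$ is bounded, $|h_\lambda(U-p\eta)-h_\lambda(U)|\le C(|U|+|\eta|)|\eta|$. Hence
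$$|\Lambda_t(g,p)-d(p,g)|\le C\int\big(|U_t(e)|+|\eta(e)|\big)|\eta(e)|\,K(g,de),\qquad p\in I. \tag{5.1}$$

### 5.1 A lower bound for all bounded claims

For a predictable field $\chi\ge0$, write
$$\Sigma(\chi)=\sum_{t\le T:\ \Delta G_t\ne0}\chi_t(\Delta G_t),\qquad \tilde\Sigma(\chi)=\int_0^T\!\!\int\chi_t(g)\,\mu(dg)\,dt.$$

**Lemma 5.1.** *If $\chi\le2k$ and $\Sigma(\chi)<\infty$ a.s., then for $0<\varepsilon\le1$,*
$$\big\|\big((1-\varepsilon)\tilde\Sigma(\chi)-\Sigma(\chi)\big)^+\big\|_2\le2k/\varepsilon .$$

*Proof.* Let $s=\varepsilon/k$. The exponential supermartingale of the Poisson measure gives
$$\mathbb E\exp\big(\tilde\Sigma(1-e^{-s\chi})-s\Sigma(\chi)\big)\le1 .$$
This holds first for fields supported on a set of finite $\mu$-measure, and then in general by Fatou's lemma. It remains to use $1-e^{-s\chi}\ge(1-\varepsilon)s\chi$ and $(x^+)^2\le2e^x$. ∎

**Theorem 5.1.** *Suppose that $\mu(\hat\eta\neq0)=\infty$, and that $v_\eta\le C\hat\eta^2$ outside a set $\mathcal B$ of finite $\mu$-measure. Then, for every bounded claim $F$, as $k\to0$,*
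$$\ell(k)\ \ge\ \mathbb E^{\mathbb Q}\int_0^T\Phi(\xi_t,2k)\,dt-o(\Psi(k)).$$

*Proof.* Put $H_k=\int_0^T\Phi(\xi_t,2k)\,dt\le C\Psi(k)$. The first assumption gives $k=o(\Psi(k))$. If the bound fails, there are $\varepsilon'>0$, a sequence $k\to0$ and finite strategies $\pi=\pi^k$ with
$$\ell_k(\pi^k)\le\mathbb E^{\mathbb Q}H_k-\varepsilon'\Psi(k).$$
Then $\ell_0(\pi^k)\to0$. By Lemma 4.1, we reach a contradiction once we show that the bounded variables $(H_k-\mathcal C_k(\pi^k))^+/\Psi(k)$ tend to zero in $L^1$.

*Step 1: the cost of ignoring a signal.* Fix $\varepsilon\in(0,1)$ and let
$$\mathcal B_t=\mathcal B\cup\Big\{g:\int(U_t^2+\eta^2)(e)\,K(g,de)>\varepsilon^2\Big\}.$$
By Markov's inequality, $\int_0^T\mu(\mathcal B_t)\,dt<\infty$ a.s.

Let $\iota(x)$ be the smallest strictly positive element of $\{\overline\pi-x,\ \underline\pi+x\}$. Then $d(x,g)$ is either zero or at least $\iota(x)|\hat\eta(g)|$. For $g\notin\mathcal B_t$ and $|p-\xi_t|\le4\varepsilon$, the estimate (5.1) and the Cauchy–Schwarz inequality give
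$$\Lambda_t(g,p)\ge\big(d(\xi_t,g)-C\varepsilon|\hat\eta(g)|\big)^+\ge\beta_t\,d(\xi_t,g),\qquad \beta_t=\Big(1-\frac{C\varepsilon}{\iota(\xi_t)}\Big)^+ . \tag{5.2}$$

*Step 2: counting return trades.* Choose a predictable process $\bar\xi$, constant on the intervals of a finite deterministic grid, such that $\mathbb E\int_0^T1_{\{|\bar\xi_t-\xi_t|>\varepsilon\}}dt\le\varepsilon$. Call a signal time $t$ a *departure* if
$$|\pi_t^--\bar\xi_t|\le2\varepsilon\quad\text{and}\quad|\pi_t-\bar\xi_t|>3\varepsilon .$$
Every departure is a trade.

Suppose that two consecutive departures $s<t$ lie in the same grid interval, with no other trade between them. Then $\pi^-_t=\pi_sS_{t-}/S_{s-}$ and $|\pi_t^--\pi_s|>\varepsilon$. Hence $|S_{t-}/S_{s-}-1|>\varepsilon/C$. Since $\log S$ is càdlàg, the number of disjoint intervals $[s,t)$ with this property is bounded by a finite random variable.

Consequently $k\mathcal N(\pi)\ge\Sigma(\chi)-k\Upsilon$, where $\Upsilon<\infty$ depends neither on $k$ nor on $\pi$, and
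$$\chi_t(g)=2k\,1_{\{|\pi_t^--\bar\xi_t|\le2\varepsilon\}}\,1_{\{|p_t(g)-\bar\xi_t|>3\varepsilon\}}.$$

*Step 3: conclusion.* Let $\mathcal T_k$ be the set of times at which both $\bar\xi_t$ and $\pi_t^-$ are within $\varepsilon$ of $\xi_t$. For $t\in\mathcal T_k$ and $g\notin\mathcal B_t$, either $\chi_t(g)=2k$ or (5.2) applies to $p_t(g)$. With Lemma 5.1 we obtain
$$\mathcal C_k(\pi^k)\ge(1-\varepsilon)\int_{\mathcal T_k}\beta_t\,\Phi(\xi_t,2k)\,dt-O_{\mathbb P}(k).$$
By Lemma 4.1(ii), the expected length of $[0,T]\setminus\mathcal T_k$ is at most $\varepsilon+o(1)$. Therefore
$$\limsup_k\frac{\mathbb E(H_k-\mathcal C_k(\pi^k))^+}{\Psi(k)}\le C\varepsilon+C\,\mathbb E\int_0^T(1-\beta_t)\,dt .$$
The right side tends to zero with $\varepsilon$, by dominated convergence. ∎

### 5.2 The corrector equation

Let $s>0$, and let $\phi:[1,2]\to\mathbb R_+$ be nondecreasing and Lipschitz. We look for a number $c$, a point $y_*>0$ and a function $v$ such that
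$$\begin{gathered}s^2v''(y)+y^2+\phi(2-v(y))=c\quad\text{on }[0,y_*],\\ v(0)=v'(0)=v'(y_*)=0,\qquad v(y_*)=1,\qquad v'>0\ \text{ on }(0,y_*).\end{gathered} \tag{5.3}$$
For $\phi=0$ this is the classical corrector equation for fixed costs.

**Lemma 5.2.** *Problem (5.3) has a unique solution. Write $c=\mathfrak c(s,\phi)$, and put $\mathfrak c(0,\phi)=\phi(2)$.*

*(i) We have*
$$\max\{\phi(2),\ \phi(1)+2s/\sqrt3\}\le\mathfrak c(s,\phi)\le\phi(2)+2s/\sqrt3 .$$
*Both inequalities are strict if $s>0$ and $\phi$ is strictly increasing.*

*(ii) We have $c-\phi(1)\le y_*^2\le3c$ and $s^2|v''|\le6s^{2/3}c^{1/3}$.*

*(iii) The map $\mathfrak c$ is positively homogeneous in $(s,\phi)$, and $1$-Lipschitz in $\phi$ for the supremum norm. For $0\le s<s'$,*
$$0\le\mathfrak c(s',\phi)-\mathfrak c(s,\phi)\le\sqrt{2(s'-s)\,\mathfrak c(s',\phi)}.$$

*Proof.* Extend $\phi$ continuously to $\mathbb R$ by constants. Put $\psi(v)=\phi(2)-\phi(2-v)$ and $\beta=c-\phi(2)$. The function $\psi$ is nondecreasing, vanishes on $\mathbb R_-$, and is at most $\psi(1)$. The initial value problem reads
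$$s^2v(y)=\int_0^y(y-z)\big(\beta-z^2+\psi(v(z))\big)\,dz.$$
It has a unique global solution, which tends to $-\infty$ locally uniformly in $\beta$. Picard iteration preserves order, so $v(y)$ is strictly increasing in $\beta$ for $y>0$.

Hence $M(\beta)=\max_{y\ge0}v(y)$ is continuous, vanishes for $\beta\le0$, and is strictly increasing for $\beta>0$. Replacing $\psi$ by $0$ and by $\psi(1)$ gives, for $\beta>0$,
$$\frac{3\beta^2}{4s^2}\le M(\beta)\le\frac{3(\beta+\psi(1))^2}{4s^2}. \tag{5.4}$$
Both inequalities are strict when $\phi$ is strictly increasing on $[1,2]$, because then $0<\psi(v(y))<\psi(1)$ for small $y>0$.

For $\beta>0$, let $y_*$ be the first positive zero of $v'$. Then $v''(y_*)\le0$, so $\beta-y^2+\psi(v(y_*))\le0$ for $y\ge y_*$. Picard iteration on $[y_*,\infty)$, started from the constant $v(y_*)$, is therefore nonincreasing. Thus $v(y_*)=M(\beta)$, and (5.3) is equivalent to $M(\beta)=1$. This proves existence and uniqueness. Assertion (i) follows from (5.4) and $\beta>0$.

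(ii) The lower bound on $y_*^2$ is the inequality $v''(y_*)\le0$. The upper bound follows by integrating (5.3) over $[0,y_*]$.

Let $h=s^2v''$. On $[0,y_*]$ the function $h(y)+y^2$ is nondecreasing, and $h(0)>0\ge h(y_*)$. Suppose that $|h(y)|=H>0$, and put $l=H/(4y_*)$.

- If $h(y)=H$, then $[y,y+l]\subset[0,y_*]$ and $h\ge H/2$ on this interval.
- If $h(y)=-H$, then $[y-l,y]\subset[0,y_*]$ and $h\le-H/2$ on this interval.

Since $v'(y)\ge0$, in either case $v$ increases by at least $Hl^2/(4s^2)$ over the interval. This increase is at most $1$. Hence $H^3\le64s^2y_*^2\le192s^2c$.

(iii) Homogeneity follows by rescaling $y$. The function $\tilde v(x)=v(sx)$ solves $\tilde v''=c-s^2x^2-\phi(2-\tilde v)$. So the same comparison shows that $\mathfrak c$ is nondecreasing in $s$ and in $\phi$. Adding a constant to $\phi$ adds it to $\mathfrak c$, which gives the Lipschitz property.

Monotonicity and homogeneity also give $\mathfrak c(s,\phi)\ge(s/s')\,\mathfrak c(s',\phi)$. The difference in (iii) is therefore at most $(1-s/s')\mathfrak c(s',\phi)$. By (i) it is also at most $2s'$. Take the geometric mean of these two bounds. ∎

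### 5.3 The leading term of the loss

In this subsection we make two assumptions.

**(HS)** $\int\sqrt{v_\eta}\,d\mu<\infty$.

**(HR)** We have $|U_t(e)|\le C|\eta(e)|$. Up to a $dt\otimes d\mathbb P$-null set, $\xi$ is a càdlàg process with values in a fixed compact interval $I_0\subset(-\underline\pi,\overline\pi)$, of the form
$$\xi_t=\xi_0+\int_0^t\theta_s\,dW_s+V_t .$$
Here $V$ is adapted with total variation $|V|_T$, and both $|V|_T$ and $\int_0^T\theta_t^2dt$ belong to $L^2$.

Assumption (HS) holds if $\mu$ is finite, if the signal reveals the size of each signalled jump, or under the hypotheses of Theorem 5.1. Assumption (HR) is verified in Proposition A.1. From now on $\xi$ denotes the càdlàg version.

Define
$$a_t=|\sigma\xi_t-\theta_t|,\qquad q_t=\frac\lambda2\Big(\sigma^2+\int_{\gamma=0}\eta^2e^{\lambda(U_t-\xi_t\eta)}d\nu\Big),\qquad \delta_k=\sqrt k+\Psi(k).$$
The process $a$ is the volatility with which an untouched holding drifts from its target. The process $q$ is bounded above and away from zero. The candidate for the minimal cost is
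$$\Gamma_k=\int_0^Tc_t\,dt,\qquad c_t=\mathfrak c\Big(a_t\sqrt{q_tk/2},\ r\mapsto\Phi(\xi_t,kr)\Big). \tag{5.5}$$
Since $d(x,g)\ge|\hat\eta(g)|/C$ for $x\in I_0$, Lemma 5.2(i) gives
$$C^{-1}\delta_k\Big(1\wedge\int_0^Ta_t\,dt\Big)\le\Gamma_k\le C\delta_k\int_0^T(1+a_t)\,dt. \tag{5.6}$$

**Lemma 5.3.** *Let $m^2=\hat\eta^2+v_\eta$. For almost every $(t,\omega)$, all $p\in I$ and all $0\le r\le2k$,*
$$|\Lambda^0_t(p)-q_t(p-\xi_t)^2|\le C|p-\xi_t|^3, \tag{5.7}$$
$$|\Lambda_t(g,p)\wedge r-d(\xi_t,g)\wedge r|\le C|p-\xi_t|\,\big(|\hat\eta(g)|\wedge k\big)+C\big(m(g)^2\wedge k\big), \tag{5.8}$$
$$|\Phi(p,r)-\Phi(\xi_t,r)|\le C|p-\xi_t|\,\Psi(k). \tag{5.9}$$
*Moreover $\int(m^2\wedge k)\,d\mu=o(\sqrt k)$, $\Lambda_t(g,p)\le Cm(g)$, and $\mathcal C_0(\pi)\le C$ for every strategy.*

*Proof.* Estimate (5.7) is Taylor's formula at an interior minimum. Next,
$$|d(p,g)-d(\xi_t,g)|\le|p-\xi_t|\,|\hat\eta(g)|\le C|p-\xi_t|\,d(\xi_t,g).$$
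This relative bound is preserved by truncation at $r$, which gives (5.9). By (5.1) and (HR), $|\Lambda_t(g,p)-d(p,g)|\le Cm(g)^2$. This gives (5.8) and $\Lambda_t\le Cm$.

By (HS), $m$ is $\mu$-integrable, so $\mathcal C_0$ is bounded. Finally $(m^2\wedge k)/\sqrt k\le m\wedge\sqrt k$, and dominated convergence applies. ∎

**Proposition 5.1.** *Assume (HS) and (HR), and let $k\to0$.*

*(i) We have $\sup_{\pi\text{ finite}}\|(\Gamma_k-\mathcal C_k(\pi))^+\|_2=o(\delta_k)$.*

*(ii) For each $\varepsilon>0$ there are finite strategies $\pi^k$ with $\|(\mathcal C_k(\pi^k)-\Gamma_k)^+\|_2\le C\varepsilon\delta_k+o(\delta_k)$.*

*Proof.* *Step 1: freezing the coefficients.* Fix $\varepsilon>0$. We choose predictable processes $\bar a>0$, $\bar q$ and $\bar\xi$ that take finitely many values and are constant on the intervals $(t_i,t_{i+1}]$ of a finite deterministic grid. We require that $\bar q$ obey the same bounds as $q$, that $\bar\xi\in I_0$, and that $\|\int_0^T\mathcal E_t\,dt\|_2\le\varepsilon$, where
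$$\mathcal E=|a^2-\bar a^2|\,\frac{(1+\bar a)^{1/3}}{\bar a^{4/3}}+\sqrt{|a\sqrt q-\bar a\sqrt{\bar q}|\,(1+a+\bar a)}+(1+\bar a)|q-\bar q|+|\xi-\bar\xi| .$$
To find them, take $h\in(0,1)$ and approximate $(a\vee h,q,\xi)$ in $L^4(\Omega;L^2[0,T])$ by such processes with $\bar a\ge h$. The upper limit of $\|\int_0^T\mathcal E_t\,dt\|_2$ is then at most $C\sqrt h$. The choice does not depend on $k$.

Let $(\bar c_t,y_{*,t},v_t)$ solve (5.3) with the data $\bar a_t\sqrt{\bar q_tk/2}$ and $\Phi(\bar\xi_t,k\,\cdot)$. Extend $v_t$ evenly, and by $1$ beyond $y_{*,t}$. Put
$$w_t(x)=k\,v_t(\sqrt{\bar q_t}\,x),\qquad x_t^*=y_{*,t}/\sqrt{\bar q_t}.$$
Then $0\le w_t\le k$, and $w_t'$ is Lipschitz. We set $w_t''=0$ for $|x|\ge x_t^*$. By (5.3) and Lemma 5.2(ii),
$$\tfrac12\bar a_t^2w_t''(x)+\bar q_tx^2+\Phi\big(\bar\xi_t,2k-w_t(x)\big)\ge\bar c_t,\quad\text{with equality for }|x|<x_t^* . \tag{5.10}$$

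Set $B_t=\sqrt{C_1(1+\bar a_t)\delta_k}$. By Lemma 5.2 we can fix $C_1$, independent of $\varepsilon$, such that $x_t^*\le B_t$ and $\bar c_t\le\frac12\lambda\sigma^2B_t^2$. Lemma 5.2 and (5.9) also give
$$|a_t^2-\bar a_t^2|\,\|w_t''\|_\infty+|c_t-\bar c_t|+|q_t-\bar q_t|B_t^2+\sup_{r\le2k}|\Phi(\xi_t,r)-\Phi(\bar\xi_t,r)|\le C\mathcal E_t\delta_k. \tag{5.11}$$
For fixed $\varepsilon$, uniformly in $(t,\omega)$, we have $B_t=O(\sqrt{\delta_k})$ and $\|w_t''\|_\infty=O(\delta_k)$. It follows that
$$\|w_t'\|_\infty\le\big(2k\|w_t''\|_\infty\big)^{1/2}=o(\delta_k).$$

Below, $\mathcal R$ denotes any random variable with $\|\mathcal R\|_2\le C\varepsilon\delta_k+o(\delta_k)$, uniformly over finite strategies.

*Step 2: an identity for the fees.* Let $\pi$ be finite, and let $x_t=\vartheta_{t+}S_t-\xi_t$ be its deviation from the target. This is a semimartingale with Brownian coefficient $\sigma\pi_t^--\theta_t$. Its jump at $t$ has three stages:
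$$x_{t-}\ \longrightarrow\ \pi_t-\xi_{t-}\ \longrightarrow\ \vartheta_tS_t-\xi_t\ \longrightarrow\ x_t .$$
The first and last stages are due to trades. The middle one has size at most $C|\Delta R_t|+|\Delta V_t|$.

To a trade that moves the deviation from $x$ to $x'$, assign the *net fee* $k+w_t(x')-w_t(x)\in[0,2k]$, with $w_0=w_{0+}$. Let $J$ be the sum of all net fees.

Apply Itô's formula to $w_t(x_t)$ on each grid interval. It is valid for functions with a Lipschitz derivative, and the values of $w''_t$ at $\pm x_t^*$ do not matter, by the occupation time formula. The boundary terms are $O(k)$. The Brownian integral, the continuous finite variation terms and the middle stages have total $L^2$ norm at most $C\sup\|w_t'\|_\infty=o(\delta_k)$. Hence
$$k\mathcal N(\pi)=J+\frac12\int_0^Tw_t''(x_t)(\sigma\pi_t^--\theta_t)^2dt+\mathcal R .$$
For almost every $t$ with $w_t''(x_t)\neq0$, we have $|(\sigma\pi_t^--\theta_t)^2-a_t^2|\le C(1+a_t)B_t$. With (5.11), this yields
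$$k\mathcal N(\pi)=J+\frac12\int_0^T\bar a_t^2w_t''(x_t)\,dt+\mathcal R. \tag{5.12}$$

*Step 3: proof of (i).* Keep in $J$ only the trades made ahead of a signalled jump. This gives $J\ge\Sigma(\chi)$, where
$$\chi_t(g)=1_{\{p_t(g)\ne\pi_t^-\}}\big(k+w_t(p_t(g)-\xi_{t-})-w_t(x_{t-})\big).$$
We apply Lemma 5.1 with the parameter $k^{1/4}$, whose error is $2k^{3/4}=o(\delta_k)$. Together with (5.12), it gives $\mathcal C_k(\pi)\ge\int_0^T\mathcal I_t\,dt+\mathcal R$, where
$$\mathcal I_t=\tfrac12\bar a_t^2w_t''(x_t)+\Lambda_t^0(\xi_t+x_t)+(1-k^{1/4})\int\big(\Lambda_t(g,p_t(g))+\chi_t(g)\big)\mu(dg).$$
We may ignore the countably many jump times of $x$ and $\xi$.

If $|x_t|>B_t$, then $w_t''(x_t)=0$, and (4.2) gives $\mathcal I_t\ge\bar c_t$.

Suppose now that $|x_t|\le B_t$, and put $r_t=2k-w_t(x_{t-})$. For each $g$ there are two cases. If $|p_t(g)-\xi_t|>B_t$, then $\chi_t(g)=r_t$. Otherwise (5.8) applies with $|p_t(g)-\xi_t|\le B_t$. So the $\mu$-integral in $\mathcal I_t$ is at least $\Phi(\xi_t,r_t)-o(\delta_k)$.

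By (5.7), (5.10) and (5.11), we obtain in all cases
$$\mathcal I_t\ge c_t-C\mathcal E_t\delta_k-o(\delta_k).$$
Thus $\mathcal C_k(\pi)\ge\Gamma_k+\mathcal R$. Since $\varepsilon$ is arbitrary, (i) follows.

*Step 4: proof of (ii).* To *reset* at $t$ means to choose $\vartheta_{t+}=\xi_t/S_t$. Define $\pi^k$ from one trade to the next by three rules.

1. Reset at every grid time $t_i<T$, including $0$.
2. Reset whenever $|\vartheta_tS_t-\xi_t|\ge x_t^*$.
3. On a signal $g$ with $\Lambda_t(g,\pi_t^-)>r_t=2k-w_t(x_{t-})$, hold $p_t^*(g)$ over the jump, and then reset.

Rule 3 uses only signals in $\{Cm>k\}$, a set of finite $\mu$-measure. Resets under rule 2 cannot accumulate, because $\xi$ and $\log S$ have left limits. For small $k$ we have $\pi_t^-\in I$, since $\xi\in I_0$ and $|x_{t-}|\le B_t$. The field $p_t(g)$ equals $p_t^*(g)$ under rule 3 and $\pi_t^-$ otherwise, so it is predictable. Hence $\pi^k$ is a finite strategy.

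The net fees under rule 1 total $O(k)$, and those under rule 2 vanish. Each use of rule 3 has a total net fee of at most $r_t+\|w_t'\|_\infty(C|\Delta R_t|+|\Delta V_t|)$. Therefore $J\le\Sigma(\chi)+\mathcal R$, where now $\chi_t(g)=r_t1_{\{\Lambda_t(g,\pi_t^-)>r_t\}}$. By construction,
$$\Lambda_t(g,p_t(g))+\chi_t(g)=\Lambda_t(g,\pi_t^-)\wedge r_t .$$
By (5.8), the $\mu$-integral of the right side is $\Phi(\xi_t,r_t)+o(\delta_k)$. In particular,
$$\|\Sigma(\chi)-\tilde\Sigma(\chi)\|_2^2\le2k\,\mathbb E\tilde\Sigma(\chi)=O(k\delta_k)=o(\delta_k^2).$$
Finally $|x_t|<x_t^*$ for almost every $t$, so (5.10) holds with equality. Combining it with (5.12), (5.7) and (5.11) gives $\mathcal C_k(\pi^k)\le\Gamma_k+\mathcal R$. ∎

**Theorem 5.2.** *Under (HS) and (HR), as $k\to0$,*
$$\ell(k)=\mathbb E^{\mathbb Q}\int_0^T\mathfrak c\Big(a_t\sqrt{q_tk/2},\ \Phi(\xi_t,k\,\cdot)\Big)\,dt+o\big(\sqrt k+\Psi(k)\big).$$
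*If $a$ is not $dt\otimes d\mathbb P$-a.e. zero, then $\ell(k)$ has the exact order $\sqrt k+\Psi(k)$.*

*Proof.* Take $\pi^k$ from Proposition 5.1(ii), and write $\mathcal C=\mathcal C_k(\pi^k)$. By (5.6), $\|\mathcal C\|_2=O(\delta_k)$.

To control the exponential moment, we cap the fees. Let $\tau$ be the first time by which $\pi^k$ has made at least $1/k$ trades, counting a trade made just after that time. Put $\tilde\pi^k=\pi^k1_{[0,\tau]}$. By Lemma 5.3, $\mathcal C_k(\tilde\pi^k)$ is bounded by a constant. It equals $\mathcal C$ on $\{\mathcal C<1\}$. Hence
$$e^{\lambda\mathcal C_k(\tilde\pi^k)}\le1+\lambda\mathcal C+C\,\mathcal C^{3/2}.$$
By (4.3), Hölder's inequality and the $L^4$ bound on the densities,
$$\ell_k(\tilde\pi^k)\le\mathbb E\big[D^{\tilde\pi^k}\mathcal C\big]+O(\delta_k^{3/2}).$$
The right side tends to zero, so $D^{\tilde\pi^k}\to D^*$ in $L^2$ by Lemma 4.1(ii). Therefore $\ell(k)\le\mathbb E^{\mathbb Q}\Gamma_k+C\varepsilon\delta_k+o(\delta_k)$ for every $\varepsilon>0$.

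Conversely, choose finite strategies $\hat\pi^k$ with $\ell_k(\hat\pi^k)\le\ell(k)+k$. Their losses tend to zero, so their densities also converge to $D^*$ in $L^2$. By (4.3), Proposition 5.1(i) and (5.6),
$$\ell(k)+k\ge\mathbb E\big[D^{\hat\pi^k}\Gamma_k\big]-o(\delta_k)=\mathbb E^{\mathbb Q}\Gamma_k-o(\delta_k).$$
The last assertion follows from (5.6). ∎

When $\Psi(k)/\sqrt k\to\infty$, Lemma 5.2(i) reduces the expansion to $\ell(k)\sim\mathbb E^{\mathbb Q}\int_0^T\Phi(\xi_t,2k)\,dt$. The bound of Theorem 5.1 is then attained, including its constant.

## 6 Examples

### 6.1 Cases where the loss exceeds any given rate

**Corollary 6.1.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. There are a market and a signal as in Section 2 such that $\ell(k)/\omega(k)\to\infty$ for every bounded claim.*

*Proof.* Choose $1/2\ge e_1>e_2>\dots\to0$ with $\omega(e_j)\le4^{-j}$. Let $\nu$ put the mass $2^{-j}/e_j$ at each of the points $\pm e_j$, and let $\eta(e)=\gamma(e)=e$ at these points. Then $\int|\eta|\,d\nu=2$, $v_\eta=0$ and $\hat\eta(g)=g$. We may take $e_j\le2^{-j}$, so that $\mu$ is infinite.

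For $e_{j+1}\le k<e_j$, we have $\Psi(k)\ge2^{-j}\ge2^j\omega(k)$. By symmetry, $\Phi(x,2k)\ge\Psi(k)/C$ for all $x\in I$. Theorem 5.1 gives the result. ∎

### 6.2 Cases where small power-law jumps are revealed

We take the model of [1, Section 6.2]. Thus $\nu(de)=\rho|e|^{-\alpha}de$, with $\rho>0$ and $1<\alpha<2$. The jump $\eta(e)$ is $e$ clipped to $[-1+\varepsilon_0,1-\varepsilon_0]$, where $0<\varepsilon_0<1$. The signal is $\gamma=\eta1_{\{|e|\le c_0\}}$ with $c_0>0$. Define
$$A(x)=\rho\,\frac{(\overline\pi-x)^{\alpha-1}+(\underline\pi+x)^{\alpha-1}}{(\alpha-1)(2-\alpha)},\qquad \mathcal K_{\rm sig}=2^{2-\alpha}\,\mathbb E^{\mathbb Q}\int_0^TA(\xi_t)\,dt .$$
Under (HR), define also $\mathcal K_{\rm hed}=\mathbb E^{\mathbb Q}\int_0^Ta_t\sqrt{2q_t/3}\,dt$.

**Corollary 6.2.** *For every bounded claim,*
$$\liminf_{k\to0}\frac{\ell(k)}{k^{2-\alpha}}\ \ge\ \mathcal K_{\rm sig}\ \ge\ \frac{2^{2-\alpha}\rho\,T\,(\underline\pi+\overline\pi)^{\alpha-1}}{(\alpha-1)(2-\alpha)} .$$
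*Suppose in addition that (HR) holds and that $a$ is not a.e. zero.*

*(i) If $\alpha<3/2$, then $\ell(k)\sim\mathcal K_{\rm hed}\sqrt k$.*

*(ii) If $\alpha>3/2$, then $\ell(k)\sim\mathcal K_{\rm sig}\,k^{2-\alpha}$.*

*(iii) If $\alpha=3/2$, then $\ell(k)\sim\mathcal K\sqrt k$, where*
$$\mathcal K=\mathbb E^{\mathbb Q}\int_0^T\mathfrak c\Big(a_t\sqrt{q_t/2},\ r\mapsto A(\xi_t)\sqrt r\Big)dt .$$
*This constant satisfies $\max(\mathcal K_{\rm hed},\mathcal K_{\rm sig})<\mathcal K<\mathcal K_{\rm hed}+\mathcal K_{\rm sig}$.*

*(iv) As $n\to\infty$, the quantity $\inf\{\ell_0(\pi):\pi\text{ finite},\ \mathbb E\,\mathcal N(\pi)\le n\}$ has the exact order $n^{-\min(1,\,(2-\alpha)/(\alpha-1))}$.*

*Proof.* Here $v_\eta=0$ and $\hat\eta(g)=g$. Uniformly in $s>0$,
$$\mu(g>s)=\mu(g<-s)=\frac{\rho\,s^{1-\alpha}}{\alpha-1}+O(1).$$
Hence, uniformly in $x\in I$,
$$\Phi(x,r)=\int_0^r\mu\big(d(x,\cdot)>s\big)\,ds=A(x)\,r^{2-\alpha}+O(r).$$
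Likewise $\Psi(k)$ has order $k^{2-\alpha}$. The first assertion follows from Theorem 5.1 and the subadditivity of $x\mapsto x^{\alpha-1}$. Assertions (i)–(iii) follow from Theorem 5.2 and Lemma 5.2.

For (iv), the strategies $\tilde\pi^k$ in the proof of Theorem 5.2 satisfy $\ell_0(\tilde\pi^k)\le C\delta_k$ and $\mathbb E\,\mathcal N(\tilde\pi^k)\le C\delta_k/k$ for small $k$. Choosing $k$ with $C\delta_k/k=n$ gives the upper bound.

For the lower bound, fix $\varepsilon>0$ and choose $k$ with $kn=\varepsilon\delta_k$. Let $\Gamma=C^{-1}(1\wedge\int_0^Ta_t\,dt)\le1$ be the factor in (5.6). If $\mathbb E\,\mathcal N(\pi)\le n$, Proposition 5.1(i) and $\mathcal C_0\ge0$ give
$$\mathcal C_0(\pi)/\delta_k\ge\Gamma-\big(1\wedge k\mathcal N(\pi)/\delta_k\big)-o(1),$$
where the last term tends to zero in $L^2$. The middle term has $L^2$ norm at most $\sqrt\varepsilon$. By the upper bound, we need only consider strategies whose losses tend to zero. For these, Lemma 4.1 gives
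$$\ell_0(\pi)\ge\delta_k\big(\mathbb E^{\mathbb Q}\Gamma-C\sqrt\varepsilon-o(1)\big).$$
Since $\mathbb E^{\mathbb Q}\Gamma>0$, a small fixed $\varepsilon$ gives the claim. ∎

The experiments of [1] use $F=(1-S_T)^+$, $\kappa=0$, $\varepsilon_0=0.01$ and $\alpha=3/2$. In Proposition A.1 below, this corresponds to $L=1$, $b_0=0$ and $L'=(\log100)/0.99<5$. So if both position limits are at least $5$, this put falls under the critical case (iii).

In the other example of [1], only large jumps are revealed. Then $\Psi(k)=O(k)$, and under (HR) Theorem 5.2 gives $\ell(k)=\mathcal K_{\rm hed}\sqrt k+o(\sqrt k)$ for every $\alpha\in(1,2)$. The signal still enters the constant, since only unsignalled jumps contribute to the integral defining $q$.

## A Regularity for European claims

Write $\zeta=\log(1+\eta)$ and $b_0=\kappa-\int_{\gamma\ne0}\eta\,d\nu$.

**Proposition A.1.** *Suppose that $\inf\eta>-1$ and $F=\varphi(\log S_T)$, where $\varphi$ is bounded and $L$-Lipschitz. Let $L'=L\max\big(1,\sup_{\eta\neq0}|\zeta/\eta|\big)$. If*
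$$\min(\underline\pi,\overline\pi)>L'+\frac{|b_0|}{\lambda\sigma^2},$$
*then (HR) holds. If moreover $\varphi'$ has no Lipschitz version, then $a$ is not a.e. zero.*

*Proof.* Let $P_t$ be the semigroup of the Lévy process $\mathsf L=\log S$. Since $\sigma>0$, we have $\|\partial_xP_th\|_\infty\le Ct^{-1/2}\|h\|_\infty$.

We shall use the following fact. Let $\psi(t)=P_{T-t}\psi_T+\int_t^TP_{s-t}h(s)\,ds$, with $\psi_T$ bounded and $\|h(s)\|_\infty\le C(T-s)^{-1/2}$. Then
$$d\psi(t,\mathsf L_t)=-h(t,\mathsf L_t)\,dt+\sigma\psi_x(t,\mathsf L_t)\,dW_t+\int\big(\psi(t,\mathsf L_{t-}+\zeta(e))-\psi(t,\mathsf L_{t-})\big)\tilde N(dt,de). \tag{A.1}$$
To see this, apply Itô's formula to the smooth functions $P_{T-t}\psi_T$ and $P_{s-t}h(s)$, and integrate over $s$ by the stochastic Fubini theorem.

*Step 1: the value function.* Put $H(y)(x)=f\big(\sigma y'(x),\,y(x+\zeta)-y(x)\big)$. For $|z|,|z'|\le M$ and $|u|,|u'|\le M|\eta|$,
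$$|f(z,u)-f(z',u')|\le C_M\Big(|z-z'|+\int|\eta|\,|u-u'|\,d\nu\Big). \tag{A.2}$$
Consider the equation
$$y(t)=P_{T-t}\varphi+\int_t^TP_{s-t}H(y(s))\,ds .$$
By (A.2), a contraction argument in $W^{1,\infty}$ solves it on an interval ending at $T$. For a given market, the length of this interval depends only on $L$.

By (A.1), $y(t,\mathsf L_t)$ solves the BSDE from any starting point. Lemma 4.1(i) then gives
$$e^{\lambda y(t,x)}=\inf_\pi\mathbb E\exp\Big(\lambda\big(\varphi(x+\mathsf L_{T-t}-\mathsf L_0)-X^\pi_{T-t}\big)\Big).$$
So $y(t)$ is again $L$-Lipschitz, and the solution extends to $[0,T]$. In particular $|Z|\le\sigma L$ and $|U|\le L'|\eta|$.

*Step 2: its derivative.* For $l\ne0$, let $n_l(t)=\|y_x(t,\cdot+l)-y_x(t)\|_\infty/|l|$. By (A.2),
$$n_l(t)\le C(T-t)^{-1/2}+C\int_t^T(s-t)^{-1/2}\big(1+n_l(s)\big)\,ds .$$
Iterating once and applying Gronwall's lemma gives $n_l(t)\le C(T-t)^{-1/2}$. Hence $y_{xx}(t)$ and $\partial_xH(y(t))$ obey the same bound, and (A.1) applies to $z_t=y_x(t,\mathsf L_t)$.

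The martingale part of $z$ is bounded, so $\int_0^Ty_{xx}(t,\mathsf L_t)^2dt$ has moments of all orders. The jump of $z$ at a mark $e$ is at most $2L\wedge C|\eta(e)|(T-t)^{-1/2}$. This function is bounded and $dt\otimes\nu$-integrable, so $\sum_t|\Delta z_t|$ also has moments of all orders.

*Step 3: the target.* Put $\Theta_t(e)=\exp\big(\lambda(y(t,\mathsf L_t+\zeta(e))-y(t,\mathsf L_t))\big)$. For almost every $t$, the first order condition for $f^1$ is
$$\lambda\sigma^2(p-z_t)-b_0+\int_{\gamma=0}\eta\,\big(1-\Theta_te^{-\lambda p\eta}\big)\,d\nu=0. \tag{A.3}$$
The integrand is nonnegative for $p\ge L'$ and nonpositive for $p\le-L'$. So the unique root satisfies $|p|\le L'+|b_0|/(\lambda\sigma^2)$. It therefore stays in a fixed compact subset of the interior of $I$, and it equals $\xi_t$.

Equation (A.3) is affine in $(z,\Theta)\in\mathbb R\times L^2(|\eta|\nu)$ and smooth in $p$. Its $p$-derivative is at least $\lambda\sigma^2$ when $\Theta\ge0$. By the implicit function theorem, $\xi_t=\Xi(z_t,\Theta_t)$, where $\Xi$ is smooth with bounded derivatives near the convex set $\{|z|\le L,\ 0\le\Theta\le C\}$. Moreover $\partial_z\Xi(z_t,\Theta_t)=\lambda\sigma^2/(2q_t)$.

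Apply (A.1) to the translates of $y$. It shows that the drift and the Brownian coefficient of $\Theta(e)$ are bounded, and that $|\Delta\Theta_t(e)|\le C|\Delta R_t|$, uniformly in $e$. Itô's formula for Hilbert space valued semimartingales [16] now gives the decomposition in (HR), with
$$\theta_t=\frac{\lambda\sigma^3}{2q_t}\,y_{xx}(t,\mathsf L_t)+O(1),$$
$$|V|_T\le C\Big(1+\int_0^Ty_{xx}(t,\mathsf L_t)^2dt+\sum_{t\le T}\big(|\Delta z_t|+|\Delta R_t|\big)\Big).$$
Step 2 provides the required moments.

Finally, suppose that $a=0$ a.e. Then $\theta=\sigma\xi$ is bounded, and hence so is $y_{xx}(t,\mathsf L_t)$. Since $\mathsf L_t$ has a positive density for $t>0$, we get $\|y_{xx}(t)\|_\infty\le C$ for almost every $t$. Letting $t\to T$ shows that $\varphi'$ has a Lipschitz version. ∎
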